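\documentclass[twocolumn,english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[all]{xy}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\Mat}{\mathcal{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\aent}{\bar{\Gamma}^{*}}

\begin{document}

\title{Acyclic Functional Dependencies with\\ non-Shannon Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which acyclic systems of functional dependencies have
non-Shannon inequalities. There is a single obstruction in the lattice
of closed sets: two cubes with a common bottom element and a common
face. If it is absent, every integer polymatroid function is linear
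over all sufficiently large fields, and the Shannon inequalities
describe the closure of the entropy region. If it is present, no finite
list of linear inequalities does. The two cases can be distinguished
in polynomial time. The classification holds for all finite lower
locally distributive lattices. The same method determines which direct
products of finite lattices have non-Shannon inequalities, and shows
that the smallest lattice with such inequalities has eleven elements
and is unique.
\end{abstract}

\section{Introduction}

Entropy is non-negative, increasing and submodular, and the linear
consequences of these properties are called Shannon inequalities.
They are not the only constraints. Zhang and Yeung \cite{ZY} proved that
\begin{multline}
2I(c;d)\leq I(a;b)+I(a;cd)\\
+3I(c;d\mid a)+I(c;d\mid b)\label{eq:ZY}
\end{multline}
for all random variables $a,b,c,d$, where juxtaposition denotes a joint
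variable. Mat\'u\v{s} \cite{Matus} showed that no finite list of linear
inequalities is complete for four variables.

When some variables are functions of others, the Shannon inequalities
may become complete again. Harremo\"es \cite{H15} described the
dependencies by a lattice, and called it a Shannon lattice when this
happens. His examples include planar modular lattices, distributive
lattices of order dimension at most three, and lattices with at most
seven elements. He also exhibited a non-Shannon lattice $\Mat$ with
eleven elements, asked whether a smaller one exists, and later
conjectured that every non-Shannon lattice has $\Mat$ as a
sub-semilattice \cite{H18}.

The dependencies in a circuit or a recursion are \emph{acyclic}:
variables are only required to be functions of earlier variables.
Acyclic systems that look alike can behave very differently. The
recursion $X_{i+1}=f_{i}(X_{i})$ has no non-Shannon inequalities,
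whatever its length. We will see that
\begin{equation}
X_{i+2}=f_{i}(X_{i},X_{i+1})\label{eq:rec}
\end{equation}
has none if there are four terms, and infinitely many if there are five.

In this paper we ask which acyclic systems have non-Shannon
inequalities. Only the functional dependencies are prescribed, and no
independence is assumed. Theorem~\ref{thm:main} gives the complete
answer: the Shannon inequalities are complete unless the closed sets
contain the \emph{double cube} of Figure~\ref{fig:double}, and in that
case infinitely many inequalities are needed. The main tool is a
construction that realizes a polymatroid function by vector spaces,
working from the top of the lattice downwards. It needs neither
modularity nor a description of the extreme polymatroid functions. It
also classifies the Shannon direct products
(Theorem~\ref{thm:product}) and answers the question about the smallest
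non-Shannon lattice (Theorem~\ref{thm:eleven}).

Acyclic dependencies have been studied in database theory. Under
acyclic constraints the Shannon inequalities give tight size bounds for
queries without projections \cite{Ngo}, but Mengel and Romashchenko
\cite{MR} showed that this can fail for queries with projections. Our
theorem identifies the systems for which the Shannon inequalities give
every linear entropy bound. The closest classification that we know is
due to Ke and Chen \cite{KC}. It concerns the conditional independences
of a Markov random field, and its obstruction comes from the same
polymatroid as ours. They also realize the integer rank functions of
three chains by three flags over any field. Realization by three flags
goes back to \cite{SSV,EL}; see \cite[Sec.~4]{BV}.

Our results prove the conjecture of \cite{H18} for lower locally
distributive lattices and for non-trivial direct products. Some
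restriction is needed. Dinesen \cite[Thm.~21]{Dinesen} showed that the
lattice of subspaces of $\F_{q}^{3}$ is not a Shannon lattice, and
$\Mat$ is not a meet-subsemilattice of it, because any two lines of a
projective plane meet.

\section{Lattices of acyclic dependence}

All lattices are finite, and all random variables take finitely many
values. The smallest and the largest element of a lattice are denoted
$\bot$ and $\top$. A \emph{cover} of $z$ is a minimal element strictly
above $z$. We say that $L$ \emph{contains} a lattice $M$ if some subset
of $L$ is closed under $\wedge$ and is isomorphic to $M$ as an ordered
set. We write $Z+p$ for $Z\cup\{p\}$ and $Z-p$ for $Z\setminus\{p\}$.

Let $N$ be a finite set of variables. A functional dependence
$Y\to y$ states that the variable $y$ is a function of the variables in
$Y\subseteq N$. Given a system of dependencies, a set $Z$ is
\emph{closed} if $Y\subseteq Z$ implies $y\in Z$ for each of them. The
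closed sets form a lattice in which the meet is the intersection and
the join is the closure of the union. The system is \emph{acyclic} if
$N$ can be ordered so that, in each dependence $Y\to y$, all members of
$Y$ come before $y$.

A \emph{convex geometry} on $N$ is a family of subsets, again called
closed, that includes $N$, is closed under intersection, and has the
following property.

\textbf{Chain property} If $Z\subseteq X$ are closed, then $X$ can be
reached from $Z$ by adding one element at a time, with all intermediate
sets closed.

Up to isomorphism, the lattices of convex geometries are the lower
locally distributive lattices, also called meet-distributive \cite{EJ}.
The next fact is well known.

\begin{prop}\label{prop:acyclic}
The closed sets of an acyclic system form a convex geometry.
\end{prop}
\begin{IEEEproof}
Let $Z\subsetneq X$ be closed, and let $p$ be the first variable in
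$X\setminus Z$. A dependence $Y\to p$ with $Y\subseteq X$ would have
$Y\subseteq Z$, which is impossible because $p\notin Z$. Hence $X-p$ is
closed, and the chain property follows by induction.
\end{IEEEproof}

\begin{defn}
Three elements outside a closed set $Z$ \emph{span a cube} over $Z$ if
all eight sets obtained by adding some of them to $Z$ are closed. A
\emph{double cube} consists of a closed set $Z$ and distinct elements
$a,b,c,d$ such that both $a,c,d$ and $b,c,d$ span cubes over $Z$.
\end{defn}

\begin{figure}[tbh]
\[
\xymatrix@R=16pt@C=16pt{
 & acd & & bcd\\
ac\ar@{-}[ur] & ad\ar@{-}[u] & cd\ar@{-}[ul]\ar@{-}[ur] & bc\ar@{-}[u] & bd\ar@{-}[ul]\\
a\ar@{-}[u]\ar@{-}[ur] & c\ar@{-}[ul]\ar@{-}[ur]\ar@{-}[urr] & & d\ar@{-}[ull]\ar@{-}[ul]\ar@{-}[ur] & b\ar@{-}[ul]\ar@{-}[u]\\
 & & \emptyset\ar@{-}[ull]\ar@{-}[ul]\ar@{-}[ur]\ar@{-}[urr]
}
\]
\caption{A double cube. Each label lists the elements added to $Z$.
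Identifying the two maximal elements gives the lattice $\Mat$.}
\label{fig:double}
\end{figure}

\section{Entropy in tame lattices}

We use the terminology of \cite{H15}, normalized at $\bot$. A
\emph{polymatroid function} on $L$ is an increasing function $h$ with
$h(\bot)=0$ and
\[
h(x)+h(y)\geq h(x\vee y)+h(x\wedge y).
\]
These functions form a rational polyhedral cone $\Gamma(L)$. Such a
function is \emph{entropic} if $h(x)=H(X_{x})$ for random variables
$X_{x}$, $x\in L$, such that $X_{x\vee y}$ and $(X_{x},X_{y})$ determine
each other for all $x,y$. On a lattice of closed sets these are the
entropy functions of the distributions that satisfy the dependencies.
The closure of the set of entropic functions is denoted $\aent(L)$, and
$L$ is a \emph{Shannon lattice} if $\aent(L)=\Gamma(L)$.

A set function is \emph{almost entropic} if it is a limit of joint
entropy functions. The following lemma, proved by standard arguments in
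Appendix~\ref{app:cone}, shows that it does not matter whether the
dependencies are imposed before or after taking the limit.

\begin{lem}\label{lem:cone}
The set $\aent(L)$ is a convex cone. A function $h\in\Gamma(L)$ belongs
to it if and only if the function $S\mapsto h(\bigvee S)$ on the subsets
of $L$ is almost entropic.
\end{lem}

In particular, $L$ is a Shannon lattice exactly when every linear
inequality that holds for its entropic functions holds on $\Gamma(L)$.

We call $h$ \emph{linear} over a field $\F$ if there are subspaces
$U_{x}$ of a finite-dimensional vector space $U$ over $\F$ such that
\[
U_{x}\cap U_{y}=U_{x\vee y},\qquad h(x)=\dim U-\dim U_{x}.
\]
If $\F$ is finite and $\xi$ is uniform on $U$, the random cosets
$\xi+U_{x}$ show that $h\log|\F|$ is entropic. Since $\Gamma(L)$ is
generated by integer functions, $L$ is a Shannon lattice if all its
integer polymatroid functions are linear over finite fields.

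\begin{defn}
A list $x_{1},\dots,x_{k}$ of all the covers of $z$ is
\emph{admissible} if, for each $j\geq3$, the set
\[
\{x_{j}\vee x_{i}\mid i<j\}
\]
has at most two minimal elements. A lattice is \emph{tame} if, for every
$z$, any two distinct covers of $z$ are the first two entries of an
admissible list.
\end{defn}

\begin{thm}\label{thm:tame}
Let $L$ be a tame lattice in which each element has at most $k$ covers.
Every integer polymatroid function on $L$ is linear over every field
with at least $\binom{k}{2}$ elements. In particular, $L$ is a Shannon
lattice.
\end{thm}

The proof is in Appendix~\ref{app:tame}. Once the spaces above $z$ have
been constructed, those of the covers of $z$ must be placed in a common
space $U_{z}$. An admissible list lets us glue them together without
creating any extra overlap between its first two entries. A direct sum
then handles all pairs at once, and submodularity leaves enough room to
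project down to the required dimension.

\begin{cor}\label{cor:three}
A lattice is a Shannon lattice if each element has at most three covers,
or if it is planar.
\end{cor}
\begin{IEEEproof}
In the first case every list is admissible. The order of a planar
lattice is the intersection of two linear orders \cite{BFR}. Number the
covers $y_{1},\dots,y_{k}$ of $z$ according to the first of these. They
are pairwise incomparable, so the second order reverses them. If
$i<j<l$, then $y_{j}$ precedes $y_{i}\vee y_{l}$ in both orders, and
therefore $y_{j}\leq y_{i}\vee y_{l}$. In any list, the minimal joins of
an entry with earlier entries are thus among its joins with the nearest
earlier entry on each side in this numbering. Again every list is
admissible.
\end{IEEEproof}

In a distributive lattice of order dimension at most three each element
has at most three covers. Corollary~\ref{cor:three} therefore removes
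the assumptions of distributivity and of modularity from the two main
sufficient conditions in \cite{H15}.

\section{The Mat\'u\v{s} lattice}

The Mat\'u\v{s} lattice $\Mat$ consists of the sets
\[
\emptyset,\ a,\ b,\ c,\ d,\ ac,\ ad,\ bc,\ bd,\ cd,\ abcd.
\]
It was observed in \cite{H15} that $\Mat$ carries a violation of
(\ref{eq:ZY}), and it was remarked there that the ideas of \cite{Matus}
give infinitely many inequalities for it. We need these facts in the
following form, which is proved in Appendix~\ref{app:matus}. When
(\ref{eq:ZY}) is applied to lattice elements, juxtaposition means join.

\begin{prop}\label{prop:matus}
If $L$ contains $\Mat$, then some polymatroid function on $L$ violates
(\ref{eq:ZY}), and $\aent(L)$ is not polyhedral.
\end{prop}

In \cite{H15} the minimality of $\Mat$ was checked by computer among
lower locally distributive lattices. Theorem~\ref{thm:tame} gives it
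among all lattices.

\begin{thm}\label{thm:eleven}
Up to isomorphism, $\Mat$ is the only non-Shannon lattice with at most
eleven elements.
\end{thm}
\begin{IEEEproof}
A non-Shannon lattice $L$ is not tame, so some $z$ has covers $a,b$ that
begin no admissible list. For a set $S$ of covers of $z$ put
$J(x)=\{x\vee y\mid y\in S-x\}$. Start with all the covers. As long as
possible, delete from $S$ some $x\notin\{a,b\}$ for which $J(x)$ has at
most two minimal elements. The process cannot reach $\{a,b\}$, since
reversing it would give an admissible list. When it stops, $J(x)$ has at
least three minimal elements for every $x\in S\setminus\{a,b\}$. Hence
$|S|\geq4$.

Choose distinct $c,d\in S\setminus\{a,b\}$, and three minimal elements
from each of $J(c)$ and $J(d)$. An element chosen twice is at least
$c\vee d\in J(c)$, so it equals $c\vee d$. We have thus chosen at least
five elements. Each is strictly above a cover of $z$, and none is
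$\top$, because each belongs to an antichain of size three. Together
with $z$, $S$ and $\top$ they give $|L|\geq11$.

If $|L|=11$, then $S=\{a,b,c,d\}$, the sets $J(c)$ and $J(d)$ are
antichains of size three, and we have found all the elements of $L$.
The antichain property implies that each of the five joins is above
exactly two members of $S$. Hence $L$ is isomorphic to $\Mat$, which is
non-Shannon by Proposition~\ref{prop:matus}.
\end{IEEEproof}

\section{Convex geometries and influence diagrams}

A closed set in a convex geometry may have many covers, and the join of
two of them may lie far above both. Nevertheless a failure of tameness
always produces a double cube.

\begin{lem}\label{lem:convex}
A convex geometry without a double cube is tame.
\end{lem}

The proof, in Appendix~\ref{app:convex}, organizes the covers of a
closed set into a connected graph whose only cycles are triangles. We
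can now state the classification.

\begin{thm}\label{thm:main}
Let $L$ be the lattice of closed sets of an acyclic system of functional
dependencies on $n$ variables or, more generally, of a convex geometry
on $n$ elements. The following are equivalent.
\begin{enumerate}
\item $L$ is a Shannon lattice.
\item The cone $\aent(L)$ is polyhedral.
\item Every polymatroid function on $L$ satisfies (\ref{eq:ZY}) for all
$a,b,c,d\in L$.
\item $L$ does not contain $\Mat$.
\item $L$ has no double cube.
\item Every integer polymatroid function on $L$ is linear over every
field with at least $\binom{n}{2}$ elements.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Condition 1 implies 2 and 3, and each of these implies 4 by
Proposition~\ref{prop:matus}. Replacing the two maximal sets of a double
cube by $N$ gives a copy of $\Mat$ that is closed under intersection, so
4 implies 5. A closed set has at most $n$ covers, so 5 implies 6 by
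Lemma~\ref{lem:convex} and Theorem~\ref{thm:tame}. We have already seen
that 6 implies 1.
\end{IEEEproof}

The lattice may be exponentially larger than the list of dependencies,
but it need not be constructed in full.

\begin{cor}
Given an acyclic list of functional dependencies, one can decide in
polynomial time whether it has non-Shannon inequalities. If it has none,
one can also decide in polynomial time whether a given linear entropy
inequality with rational coefficients holds under the dependencies.
\end{cor}
\begin{IEEEproof}
Call $p$ an \emph{extreme point} of a closed set $X$ if $p\in X$ and
$X-p$ is closed. By the chain property every proper closed subset of $X$
misses an extreme point, so $X$ is the closure of its extreme points.
Also, every closed set is obtained from $N$ by successive deletions of
extreme points. Enumerate the closed sets in this way, without
repetitions.

If a set $X$ with four extreme points is met, then removing any subset
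of these four leaves a closed set. There is then a double cube, and we
stop. At most $\sum_{i\leq3}\binom{n}{i}$ closed sets have three or fewer
extreme points, so after processing $O(n^{3})$ sets we have either
stopped or listed all of $L$. In the latter case we test each closed set
and each quadruple of variables for a double cube. If there is none, an
inequality is valid exactly when it holds on $\Gamma(L)$. This is a
linear program with $O(n^{3})$ unknowns and $O(n^{6})$ constraints.
\end{IEEEproof}

By an \emph{influence diagram} we mean a directed acyclic graph in which
every vertex other than a source is a function of its parents. The
sources may have any joint distribution. Here the criterion can be read
directly from the graph.

\begin{cor}\label{cor:dag}
An influence diagram has non-Shannon inequalities if and only if there
are a set $R$ of vertices, possibly empty, and four distinct vertices
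$a,b,c,d$ outside $R$, such that each vertex of $R\cup\{a,b,c,d\}$ is a
source, has a parent in $R$, or has both $a$ and $b$ among its parents.
\end{cor}
\begin{IEEEproof}
A set is closed exactly when each non-source vertex of its complement
has a parent in that complement. Put $R'=R\cup\{a,b,c,d\}$ and
$Z=N\setminus R'$. The complements of the twelve sets in
Figure~\ref{fig:double} are the subsets of $R'$ that include $R+a$ or
$R+b$. The stated condition therefore makes all twelve sets closed.
Conversely, suppose that they are closed, and let $v\in R'$ be a
non-source with no parent in $R$. Both $R+a+v$ and $R+b+v$ contain a
parent of $v$, so $a$ and $b$ are parents of $v$.
\end{IEEEproof}

\begin{example}
For the recursion (\ref{eq:rec}) with at least five terms, take
$R=\{X_{3}\}$ and $(a,b,c,d)=(X_{1},X_{2},X_{4},X_{5})$. With four terms
$R$ must be empty, and the condition fails because $X_{3}$ and $X_{4}$
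have only one common parent.
\end{example}

\section{Side information and direct products}

Adjoining a variable that occurs in no dependence replaces $L$ by its
product with a two-element chain. Adjoining side information at several
nested resolutions gives a product with a longer chain. We now determine
when this is harmless, without assuming acyclicity. As in \cite{H15},
let $S_{7}$ denote the lattice of the single dependence $ab\to c$. Its
elements are $\emptyset,a,b,c,ac,bc,abc$.

\begin{thm}\label{thm:product}
Let $L$ and $K$ be lattices with at least two elements each. Then
$L\times K$ is a Shannon lattice if and only if one factor is a chain and
the other does not contain $S_{7}$. In all other cases $L\times K$
contains $\Mat$, and $\aent(L\times K)$ is not polyhedral.
\end{thm}
\begin{IEEEproof}
A lattice with incomparable elements $x,y$ contains the Boolean lattice
$\{x\wedge y,x,y,\top\}$. If neither factor is a chain, the product
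therefore contains the power set of four elements, and hence $\Mat$. If
one factor contains $S_{7}$, the product contains the lattice of the
dependence $ab\to c$ on the variables $a,b,c,d$, and this also contains
$\Mat$. In both cases Proposition~\ref{prop:matus} applies.

Now suppose that $K$ is a chain and that $L$ does not contain $S_{7}$.
If $x,y,y'$ are distinct covers of $z\in L$, then $p=x\vee y$ and
$p'=x\vee y'$ are comparable. Otherwise $y\wedge p'=y'\wedge p=z$, and
the elements $z,y,y',p\wedge p',p,p',\top$ form a copy of $S_{7}$ that is
closed under meets.

The covers of $(z,t)$ are the elements $(x,t)$ with $x$ covering $z$,
and at most one further element $w=(z,t')$. Given two covers, list them
first. Put $w$ third if it exists and has not yet been listed, and list
the others in any order. The joins of $(x,t)$ with earlier entries of
the form $(y,t)$ form a chain, and $w$ contributes at most one more join.
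The list is thus admissible, and Theorem~\ref{thm:tame} applies.
\end{IEEEproof}

In particular, if one unconstrained variable of side information creates
no non-Shannon inequality, then neither does a nested sequence of any
length.

\appendices

\section{Proof of Lemma \ref{lem:cone}}\label{app:cone}

Independent realizations show that a sum of entropic functions is
entropic. Let $h$ be entropic and let $t>0$. For $m>t$, sample $m$
independent copies of a realization with probability $t/m$, and
otherwise use one fixed outcome in the support of these copies. The
dependencies are preserved, and the entropy at $x$ differs from $th(x)$
by at most the binary entropy of $t/m$. Hence $th\in\aent(L)$, and
$\aent(L)$ is a convex cone.

The condition on the set function is clearly necessary. For the converse,
consider two random variables $X$ and $Y$. Sort the values of $Y$ by
decreasing conditional probability given $X$, and let $W$ be the position
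of the actual value. Then $(X,W)$ determines $Y$. Moreover
$p(Y\mid X)\leq1/W$, so $E\log W\leq H(Y\mid X)$. Comparison with the
distribution $j^{-s}/\zeta(s)$ on the positive integers gives
\[
H(W)\leq sH(Y\mid X)+\log\zeta(s)\qquad(s>1).
\]
Since $\zeta(s)\to1$ as $s\to\infty$, the entropy $H(W)$ tends to zero
with $H(Y\mid X)$.

Now take variables $X_{x}$, $x\in L$, whose joint entropies approach
$h(\bigvee S)$. The quantities $H(X_{\bot})$,
$H(X_{x\vee y}\mid X_{x},X_{y})$ and $H(X_{x}\mid X_{x\vee y})$ tend to
zero. Choose a variable $W$ for each of them, and let $W^{*}$ be the tuple
of these variables. Given any value of $W^{*}$, all the required
dependencies hold exactly. Thus $x\mapsto H(X_{x}\mid W^{*})$ is a convex
combination of entropic functions. It tends to $h$, because
$H(W^{*})\to0$.

\section{Proof of Theorem \ref{thm:tame}}\label{app:tame}

Let $h$ be an integer polymatroid function, let $|\F|\geq\binom{k}{2}$,
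and put $r(x)=h(\top)-h(x)$. A \emph{partial realization} on an upward
closed set $P\subseteq L$ consists of vector spaces $U_{x}$ of dimension
$r(x)$ for $x\in P$, and injective linear maps $i_{xy}:U_{y}\to U_{x}$
for $x\leq y$ in $P$, with two properties.

\textbf{Composition} The map $i_{xx}$ is the identity, and
$i_{xy}i_{yw}=i_{xw}$ for $x\leq y\leq w$.

\textbf{Intersection} If $x\leq s$ and $x\leq t$, then the images of
$U_{s}$ and $U_{t}$ in $U_{x}$ intersect exactly in the image of
$U_{s\vee t}$.

For $P=L$, the images in $U_{\bot}$ show that $h$ is linear. We begin with
$P=\{\top\}$ and $U_{\top}=0$. It suffices to extend a partial
realization on $P$ to a maximal element $z$ of $L\setminus P$. The set
$Q=\{x\mid x>z\}$ is contained in $P$. Call a family of linear maps
$\varphi_{x}:U_{x}\to W$, indexed by an upward closed subset of $Q$,
\emph{compatible} if $\varphi_{y}=\varphi_{x}i_{xy}$ whenever $x\leq y$.

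If $z$ has only one cover $a$, choose any injection
$i_{za}:U_{a}\to U_{z}=\F^{r(z)}$ and put $i_{zx}=i_{za}i_{ax}$ for
$x\in Q$. Both properties are inherited from $U_{a}$. From now on we
assume that $z$ has at least two covers.

\emph{Step 1: one pair of covers.} For distinct covers $a,b$ of $z$, let
$W_{ab}$ be the quotient of $U_{a}\oplus U_{b}$ that identifies the two
copies of $U_{a\vee b}$. The spaces $U_{a}$ and $U_{b}$ embed in
$W_{ab}$, where they intersect exactly in $U_{a\vee b}$. Since
$a\wedge b=z$, submodularity gives
\begin{equation}
\dim W_{ab}=r(a)+r(b)-r(a\vee b)\leq r(z).\label{eq:dim}
\end{equation}
We claim that the two embeddings extend to a compatible family of maps
into $W_{ab}$ on all of $Q$. The other maps in this family need not be
injective.

Take an admissible list $x_{1}=a,x_{2}=b,x_{3},\dots$, and let $Q_{j}$
consist of the elements $y$ with $y\geq x_{i}$ for some $i\leq j$.
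Restricting the two embeddings defines a compatible family on $Q_{2}$,
since every element above both $a$ and $b$ is at least $a\vee b$.

Suppose that the family has been defined on $Q_{j-1}$, and put $x=x_{j}$.
Let $s$ and $t$, possibly equal, be the minimal elements of
$\{x\vee x_{i}\mid i<j\}$. An element $y\geq x$ belongs to $Q_{j-1}$
exactly when $y\geq s$ or $y\geq t$. Regard $U_{s}$ and $U_{t}$ as
subspaces of $U_{x}$. Their intersection is $U_{s\vee t}$, on which
$\varphi_{s}$ and $\varphi_{t}$ agree. These maps therefore define a
linear map on $U_{s}+U_{t}$. Extend it to a linear map $\varphi_{x}$ on
$U_{x}$, and put $\varphi_{y}=\varphi_{x}i_{xy}$ for $y\geq x$. This
agrees with the old definition when $y\geq s$ or $y\geq t$, so we obtain
a compatible family on $Q_{j}$. The claim follows by induction.

\emph{Step 2: all pairs of covers.} Let $\varphi$ be the compatible
family into $W=\bigoplus_{\{a,b\}}W_{ab}$ whose components are the
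families from Step~1. For each pair $a,b$, compatibility shows that
$\varphi_{a}$ and $\varphi_{b}$ induce a map $W_{ab}\to W$. This map is
injective, because its component in $W_{ab}$ is the identity.

If $\dim W>r(z)$, the images of these maps are proper subspaces by
(\ref{eq:dim}), and there are at most $\binom{k}{2}\leq|\F|$ of them. A
vector space over $\F$ is not the union of a finite family of at most
$|\F|$ proper subspaces. Choose a vector outside all the images, and
replace $W$ by its quotient by the span of that vector. The family
remains compatible, and every map $W_{ab}\to W$ remains injective. Repeat
this until $\dim W\leq r(z)$, and then embed $W$ in $U_{z}=\F^{r(z)}$.
Let $i_{zx}:U_{x}\to U_{z}$, $x\in Q$, be the resulting maps.

\emph{Step 3: verification.} Compatibility gives the composition
property. The map $i_{zx}$ is injective when $x$ covers $z$, and hence
for all $x\in Q$. We may thus regard every $U_{x}$ with $x\geq z$ as a
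subspace of $U_{z}$. It remains to show that
$U_{s}\cap U_{t}=U_{s\vee t}$ for $s,t>z$.

If $s\wedge t>z$, this already holds inside $U_{s\wedge t}$. Otherwise
choose covers $a\leq s$ and $b\leq t$ of $z$. They are distinct, and
Step~2 gives $U_{s}\cap U_{t}\subseteq U_{a}\cap U_{b}=U_{a\vee b}$.
Therefore
\[
U_{s}\cap U_{t}=(U_{s}\cap U_{a\vee b})\cap U_{t}
=U_{s\vee b}\cap U_{t}=U_{s\vee t},
\]
where the last two equalities use the intersection property in $U_{a}$
and in $U_{b}$, respectively.

\section{Proof of Proposition \ref{prop:matus}}\label{app:matus}

We may assume that the largest element of the copy of $\Mat$ is $\top$.
For $x\in L$ let $\sigma(x)$ be the least element of the copy that is at
least $x$, regarded as a subset of $abcd$. Then $\sigma(x\vee y)$ is the
closure in $\Mat$ of $\sigma(x)\cup\sigma(y)$, and
$\sigma(x\wedge y)\subseteq\sigma(x)\cap\sigma(y)$. Let $g$ be a
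polymatroid function on the subsets of $abcd$ such that
\begin{equation}
g(ab)=g(acd)=g(bcd)=g(abcd).\label{eq:face}
\end{equation}
Then $g$ takes the same value on a set and on its closure in $\Mat$.
Hence $h=g\circ\sigma$ is a polymatroid function on $L$, and
$h(\bigvee S)=g(\bigcup_{x\in S}\sigma(x))$ for all $S\subseteq L$. In
particular, $h$ agrees with $g$ on the joins of $a,b,c,d$. If $g$ is
almost entropic, then $h\in\aent(L)$ by Lemma~\ref{lem:cone}.

The polymatroid function used in \cite{ZY} has the value $2$ on
singletons, $3$ on the pairs other than $ab$, and $4$ on all other
non-empty sets. It satisfies (\ref{eq:face}), and it turns (\ref{eq:ZY})
into $2\leq1$. This proves the first assertion.

For the second assertion put
\begin{align*}
\square={} & g(ac)+g(ad)+g(bc)+g(bd)+g(cd)\\
 & -g(c)-g(d)-g(ab)-g(acd)-g(bcd),\\
\Delta={} & I(a;c\mid d)+I(a;d\mid c).
\end{align*}
We use the following result of Mat\'u\v{s} \cite{Matus}, in the form given
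by Kaced and Romashchenko \cite[Cor.~1, Thm.~3]{KR} for their inequality
$(\mathcal{I}4')$. Every almost entropic function with $\Delta=0$ has
$\square\geq0$, but for every $\lambda$ there are four random variables
with $\square+\lambda\Delta<0$.

Suppose that $\aent(L)$ had finitely many generators. Each has
$\Delta\geq0$, and those with $\Delta=0$ have $\square\geq0$. For large
$\lambda$ we would then have $\square+\lambda\Delta\geq0$ on $\aent(L)$.
To get a contradiction, it suffices to modify any almost entropic $g$ so
that it satisfies (\ref{eq:face}), without increasing $\square$ or
changing $\Delta$. The modification is a variant of the reductions in
\cite{MC}, and it uses two known facts.

First, conditioning preserves almost entropic functions
\cite[Lemma~1]{MC}. Second, for any sets $X,Y$ of variables, an almost
entropic $g$ has an almost entropic extension by a variable $w$ with
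\[
g(w\mid X)=0,\quad g(X\mid Yw)=0,\quad g(w)=g(X\mid Y).
\]
This is the Slepian--Wolf theorem \cite{SW}, applied to many independent
copies and followed by normalization and passage to the limit. These
equations imply $g(Yw)=g(Y)+g(w)$.

Take $X=c$ and $Y=ab$, and replace $b$ by $bw$. Then $g(ab)$ increases by
$g(w)$, while $g(bd)$ increases by at most $g(w)$. No other term of
$\square$ or $\Delta$ changes. Do the same with $c$ and $d$ interchanged.
Now $g(ab)=g(abcd)$.

Next take $X=b$ and $Y=acd$, and condition on $w$. This subtracts $g(w)$
from the value of each set containing $b$, and leaves the other values
unchanged. It preserves $\square$, $\Delta$ and the equation
$g(ab)=g(abcd)$, and it gives $g(acd)=g(abcd)$. Finally do the same with
$X=a$ and $Y=bcd$. This preserves $\square$, $\Delta$ and both equations,
and it gives $g(bcd)=g(abcd)$. Thus (\ref{eq:face}) holds.

\section{Proof of Lemma \ref{lem:convex}}\label{app:convex}

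For a closed set $Z\neq N$ define a graph $G_{Z}$. Its vertices are the
elements $p\notin Z$ for which $Z+p$ is closed, and two vertices $p,q$ are
adjacent if $Z+p+q$ is closed. By the chain property the vertices
correspond to the covers of $Z$. For a closed set $X\supseteq Z$, let
$G_{Z}[X]$ be the subgraph induced on the vertices that lie in $X$.

\emph{Step 1: $G_{Z}[X]$ is connected whenever $X\neq Z$.} This holds in
every convex geometry, and it is a weak form of the contractibility of
the complex of free sets \cite{ER}. We prove it by induction on
$|X\setminus Z|$. Choose $p\in X\setminus Z$ with $X-p$ closed. The claim
is clear if $X-p=Z$, and it follows from the induction hypothesis if $p$
is not a vertex. Otherwise the chain property gives
$q\in X\setminus(Z+p)$ with $Z+p+q$ closed. The intersection of this set
with $X-p$ is $Z+q$, so $q$ is a vertex. Thus $p$ has a neighbor in the
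connected graph $G_{Z}[X-p]$.

\emph{Step 2: every cycle of $G_{Z}$ is a triangle.} Choose a chain of
closed sets from $Z$ to $N$ that adds one element at a time. It orders
the vertices of $G_{Z}$. Let $p$ be a vertex, and let $X$ be the first set
of the chain that contains $p$. Since $X-p$ is closed, deleting $p$ from
any closed set between $Z+p$ and $X$ leaves a closed set. Consequently
the vertices of $G_{Z+p}[X]$ are exactly the earlier neighbors of $p$ in
$G_{Z}$, and for each edge $qr$ of $G_{Z+p}[X]$ the elements $p,q,r$ span
a cube over $Z$.

Two edges of $G_{Z+p}[X]$ with a common vertex would give a double cube.
By Step~1 this graph therefore has at most two vertices, and they are
adjacent if there are two. Hence any two earlier neighbors of $p$ span a
cube together with $p$, and in particular they are adjacent in $G_{Z}$.
Applying this to the last vertex of a triangle shows that every triangle
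spans a cube. Thus no two triangles share an edge.

Suppose that there is a cycle of length at least four, and take a
shortest one. The two neighbors of its last vertex along the cycle are
adjacent. If the length is four, two triangles share an edge. If it is
larger, omitting the last vertex gives a shorter cycle of length at least
four. Both are impossible.

\emph{Step 3: joins contain shortest paths.} Let $v_{0},\dots,v_{m}$ be a
shortest path between its ends. Every connected set of vertices that
contains $v_{0}$ and $v_{m}$ contains the whole path. Indeed, if it
avoided $v_{i}$, the non-adjacent vertices $v_{i-1}$ and $v_{i+1}$ would be
joined by a path avoiding $v_{i}$, and there would be a cycle of length at
least four.

For vertices $x,y$, write $x\vee y$ for the closure of $Z+x+y$. The
vertices in this closed set form a connected set by Step~1. Hence
\begin{equation}
x\vee t\subseteq x\vee y\label{eq:path}
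\end{equation}
whenever $t$ lies on a shortest path from $x$ to $y$.

\emph{Step 4: admissible lists.} Let $a,b$ be distinct vertices. The graph
$G_{Z}=G_{Z}[N]$ is connected, so there is a shortest path
$a=v_{0},\dots,v_{m}=b$. Begin the list with
\[
a,\ b,\ v_{1},\dots,v_{m-1}.
\]
By (\ref{eq:path}), the minimal joins of $v_{i}$ with earlier entries are
among $v_{i}\vee v_{i-1}$ and $v_{i}\vee b$.

Continue by repeatedly adding a new vertex $x$ adjacent to the set $T$ of
vertices already listed. The set $T$ remains connected. For $y\in T$, a
shortest path from $x$ to $y$ lies in $T+x$ by Step~3. Its second vertex
$t$ is a neighbor of $x$ in $T$, and $x\vee t\subseteq x\vee y$. So it is
enough to show that $x$ has at most two neighbors in $T$.

Any two such neighbors are joined by a path in $T$, which forms a cycle
with $x$. By Step~2 they are adjacent. Three neighbors would therefore
form a complete graph on four vertices together with $x$, and this has a
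cycle of length four. Hence the list is admissible, and the lattice is
tame.

\begin{thebibliography}{99}

\bibitem{ZY}
Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via
information inequalities,'' \emph{IEEE Trans. Inform. Theory}, vol.~44,
no.~4, pp. 1440--1452, 1998.

\bibitem{Matus}
F.~Mat\'u\v{s}, ``Infinitely many information inequalities,'' in
\emph{Proc. IEEE International Symposium on Information Theory}, Nice,
2007.

\bibitem{H15}
P.~Harremo\"es, ``Lattices with non-Shannon inequalities,''
arXiv:1502.04336, 2015.

\bibitem{H18}
P.~Harremo\"es, ``Entropy inequalities for lattices,'' \emph{Entropy},
vol.~20, no.~10, art.~784, 2018.

\bibitem{Ngo}
H.~Q. Ngo, ``Worst-case optimal join algorithms: Techniques, results, and
open problems,'' in \emph{Proc. ACM Symposium on Principles of Database
Systems}, 2018.

\bibitem{MR}
S.~Mengel and A.~Romashchenko, ``Size bounds for CQs under acyclic
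constraints,'' arXiv:2608.26775, 2026.

\bibitem{KC}
H.~Ke and Q.~Chen, ``Shannon-tightness of Markov random fields,''
arXiv:2612.28073, 2026.

\bibitem{SSV}
B.~Shapiro, M.~Shapiro, and A.~Vainshtein, ``On combinatorics and topology
of pairwise intersections of Schubert cells in $SL_n/B$,'' in \emph{The
Arnold--Gelfand Mathematical Seminars}. Birkh\"auser, 1997.

\bibitem{EL}
K.~Eriksson and S.~Linusson, ``A decomposition of $\mathrm{Fl}(n)^d$
indexed by permutation arrays,'' \emph{Adv. in Appl. Math.}, vol.~25, 2000.

\bibitem{BV}
S.~Billey and R.~Vakil, ``Intersections of Schubert varieties and other
permutation array schemes,'' arXiv:math/0502468, 2005.

\bibitem{Dinesen}
J.~V. Dinesen, ``Entropic $q$-polymatroids and representability by
rank-metric codes,'' arXiv:2612.29205, 2026.

\bibitem{EJ}
P.~H. Edelman and R.~E. Jamison, ``The theory of convex geometries,''
\emph{Geom. Dedicata}, vol.~19, pp. 247--270, 1985.

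\bibitem{BFR}
K.~A. Baker, P.~C. Fishburn, and F.~S. Roberts, ``Partial orders of
dimension 2,'' \emph{Networks}, vol.~2, pp. 11--28, 1972.

\bibitem{KR}
T.~Kaced and A.~Romashchenko, ``Conditional information inequalities for
entropic and almost entropic points,'' \emph{IEEE Trans. Inform. Theory},
vol.~59, no.~11, 2013, arXiv:1207.5742.

\bibitem{MC}
F.~Mat\'u\v{s} and L.~Csirmaz, ``Entropy region and convolution,''
\emph{IEEE Trans. Inform. Theory}, vol.~62, no.~11, 2016, arXiv:1310.5957.

\bibitem{SW}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information
sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~19, no.~4, pp. 471--480,
1973.

\bibitem{ER}
P.~H. Edelman and V.~Reiner, ``Counting the interior points of a point
configuration,'' \emph{Discrete Comput. Geom.}, vol.~23, pp. 1--13, 2000.

\end{thebibliography}
\end{document}
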